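# Linear Independence Testing with Mismatched Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear independence testing asks whether the cross-covariance $\Sigma_{XY}$ of $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ vanishes. It is normally taken for granted that each of the $n$ observed $X_i$ comes with its own $Y_i$. We ask what this pairing is worth, by letting an adversary permute $k$ of the $Y_i$ in a Gaussian sample. When $k/n$ stays below a constant less than $1/2$, the critical value of $\|\Sigma_{XY}\|_F^2$ is $\sqrt{pq}/n+(k/n)\sqrt{pq/n}+(k/n)^2$, up to logarithms of $n/k$. When $k>n/2$ the pairing is useless, yet testing remains possible. For $\log^2p\ll q\le p\ll n/\log n$ we find this threshold with its exact constant. It starts at $2\sqrt{pq\log n/n}$, passes through an intermediate phase between $n=pq$ and $n=(pq)^{3/2}$, and then stays at $\log(pq)$ however large $n$ becomes.

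## 1 Introduction

Ramdas, Isenberg, Singh and Wasserman [1] showed that detecting correlation between $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ from $n$ pairs requires $\|\Sigma_{XY}\|_F^2$ to be at least of order $\sqrt{pq}/n$. Their data consist of two lists and a pairing between them. We keep the lists and withdraw our trust in the pairing:

> Draw $n$ i.i.d. Gaussian pairs $(X_i,Y_i)$. An adversary inspects them and permutes at most $k$ of the $Y_i$. Decide from the result whether $\Sigma_{XY}=0$.

Correct measurements are often paired incorrectly:

- (Genomics) Genotypes and expression profiles are assayed separately, and some specimens are swapped.
- (Record linkage) Two files on the same people are joined by a procedure whose errors depend on the records, or are released without identifiers.

Our results can be summarized as follows:

> About $\sqrt n$ mismatches cost nothing, and beyond that the cost grows polynomially in $k$. Past $k=n/2$ the pairing has no value. Even then, enough data will reveal any dependence with $\|\Sigma_{XY}\|_F^2$ above $\log(pq)$, while below that level no amount of data suffices in the worst case.

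Testing with no pairing at all is the broken sample problem [2, 3], whose limits are known when the joint law under the alternative is *given* [4, 5, 6]. When $\Sigma_{XY}$ is a multiple of an unknown orthogonal matrix, earlier work studies recovery of the pairing [7, 8, 9] and detection by low-degree polynomials [10]. To our knowledge, neither the sharp detection threshold for unknown $\Sigma_{XY}$ nor the dependence on $k$ was known. Closer comparisons follow the theorems.

**Paper Outline.** Section 2 sets up the problem. Section 3 states the two theorems and proves their lower bounds. Section 4 constructs the tests, and Section 5 lists open questions.

**Notation.** We take $p\ge q$ without loss of generality, and write $D=pq$ and $R=\Sigma_{XY}$. The data matrices are $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$. A permutation $\pi$ acts on the rows of $\mathbf Y$, and $|\pi|$ is the number of points it moves. TV and KL denote total variation distance and Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line.

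## 2 Problem Definition

For $\|R\|_{op}<1$, let $P_R$ be the centered Gaussian law of $(X,Y)$ with identity marginal covariances and cross-covariance $R$. Put $\ell_R=dP_R/dP_0$. We test
$$H_0:R=0\quad\text{vs.}\quad H_1:R\in\Theta(\lambda)=\{R:\|R\|_{op}<1,\ \|R\|_F^2\ge\lambda\}.$$

**Remark 1.** Known marginal covariances can be whitened to the identity. Our lower bounds also apply to every larger model, including unknown marginals and non-Gaussian data.

A test $\varphi$ maps the observed data to a rejection probability. The adversary can raise or lower that probability to
$$\overline\varphi=\max_{|\pi|\le k}\varphi(\mathbf X,\pi\mathbf Y),\qquad \underline\varphi=\min_{|\pi|\le k}\varphi(\mathbf X,\pi\mathbf Y).$$
For a fixed level $\alpha\in(0,1)$, the minimax power is therefore
$$\beta_k(\lambda)=\sup_{\varphi:\ \mathbb E_0\overline\varphi\le\alpha}\ \inf_{R\in\Theta(\lambda)}\mathbb E_R\,\underline\varphi ,$$
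where an infimum over the empty set is $1$.

**Remark 2.** If $k>n/2$, it suffices to consider tests that ignore the pairing. Indeed, every permutation factors as $\sigma=\sigma_1\sigma_2$ with $|\sigma_1|,|\sigma_2|\le k$. To see this, list its cycles consecutively and cut at position $\lfloor n/2\rfloor+1$, using $(a_1\cdots a_r)=(a_1\cdots a_j)(a_j\cdots a_r)$. It follows that
$$\underline\varphi(\mathbf X,\sigma\mathbf Y)\le\varphi(\mathbf X,\sigma_2\mathbf Y)\le\overline\varphi(\mathbf X,\mathbf Y).$$
So the permutation-invariant test $\max_\sigma\underline\varphi(\mathbf X,\sigma\mathbf Y)$ lies between $\underline\varphi$ and $\overline\varphi$.

## 3 Main Theorems

Let $h(x)=x-\log(1+x)$, and let $x^*>0$ solve $h(x^*)=2n\log n/D$. Define
$$\lambda^*=\begin{cases}Dx^*/n, & n\le D,\\[2pt] 2\big(\sqrt{\log(n^2/D)}-\sqrt{\log(n/D)}\big)^2, & D<n\le D^{3/2},\\[2pt] \log D,& n>D^{3/2}.\end{cases}$$
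The first expression is asymptotic to $2\sqrt{D\log n/n}$ if $n\log n/D\to0$, and to $2\log n$ if $n\log n/D\to\infty$. The second decreases from $2\log D$ to $\log D$.

**Theorem 1.** *Let $k>n/2$. Suppose that $n,q\to\infty$ with $\log^2p=o(q)$ and $p\log n=o(n)$. Then for every $\epsilon\in(0,1)$,*
$$\beta_k\big((1-\epsilon)\lambda^*\big)\to\alpha,\qquad \beta_k\big((1+\epsilon)\lambda^*\big)\to1 .$$

For fewer mismatches, define
$$\Lambda(u)=\frac{\sqrt D}{n}+u\sqrt{\frac Dn}+u^2 .$$

**Theorem 2.** *Let $\alpha<\beta<1$, $\kappa<\infty$ and $\eta_0<1/2$. There are constants $c,C$, depending only on these numbers, such that whenever $(p+q)/n\le\kappa$ and $\eta=k/n\le\eta_0$,*
$$\beta_k\big(c\,\Lambda(\eta)\big)<\beta\le\beta_k\big(C\,\Lambda(\eta\log(e/\eta))\big).$$

**Remark 3.** If $R$ is known, the two sample means detect the dependence as soon as $\|R\|_F\to\infty$ [4, 5, 6]. Recovering all but $o(n)$ of the pairs needs $\|R\|_F^2\ge(2-o(1))\log n$ when $\|R\|_{op}\to0$, even for known $R$ [11]. So for $n\ge D^{1+c}$, Theorem 1 detects dependence at strengths where that recovery is impossible.

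For $n\log n=o(D)$ there is another comparison. Corresponding off-diagonal entries of $\mathbf X\mathbf X^T$ and $\mathbf Y\mathbf Y^T$ have squared correlation $\|R\|_F^4/D$, which is $(4+o(1))\log n/n$ at our threshold. This is the threshold of Wu, Xu and Yu [12] for matrices with independent entries, although our matrices have rank $o(n)$.

**Remark 4.** Up to polylogarithmic factors, $\Lambda(\eta)$ is also the rate for testing a $D$-dimensional Gaussian mean when an adversary may *fabricate* an $\eta$ fraction of the data [13, 14]. Lower bounds under fabrication are also known for covariance testing [15] and regression [16]. Our adversary cannot alter any measurement. The test in Section 4.3 also withstands fabrication, so in Theorem 2 swapping is as harmful as fabricating, up to the logarithm.

The two bounds in Theorem 2 match when $k\le\sqrt n/\log n$ and when $k$ is proportional to $n$. Where both theorems apply, they show a jump at one half. The critical order is $\sqrt{D/n}+1$ at $k=0.49n$, and $\sqrt{D\log n/n}+\log D$ for every $k>n/2$.

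We now prove the lower bounds. We start from a mixture, as in [1]. The decomposition into cycles is standard for broken samples [5, 6], and truncation on the fixed points of a permutation comes from [12].

*Proof of the lower bounds.* We use two Gaussian identities. Let $s_l$ be the singular values of $R$. Under $P_R$, the variable $\log\ell_R$ is distributed as $\sum_l[-\frac12\log(1-s_l^2)+\frac{s_l}2(U_l^2-V_l^2)]$, with independent standard normal $U_l,V_l$. Hence, for $0\le t\le1$,
$$\psi_R(t):=\log \mathbb E_R\ell_R^t=-\frac12\sum_l\big[t\log(1-s_l^2)+\log(1-t^2s_l^2)\big].\tag{1}$$
Gaussian integration also gives $\mathbb E_0\ell_R\ell_{R'}=\det(I-M)^{-1}$, where $M=R^TR'$. Apply this to $I_j\otimes R$ and $\Gamma\otimes R'$, where $\Gamma$ is the cyclic shift of order $j$. With $Y_{j+1}=Y_1$, we get
$$a_j:=\mathbb E_R\prod_{i=1}^j\ell_{R'}(X_i,Y_{i+1})=\det(I-M^j)^{-1}.\tag{2}$$

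**A least favorable prior.** Let $G$ be a $p\times q$ standard Gaussian matrix. By the central limit theorem and $\mathbb E\|G\|_{op}\le2\sqrt p$, there are absolute constants $c_0,C_0$ such that the event
$$D\le\|G\|_F^2\le D+\sqrt D,\qquad\|G\|_{op}^2\le C_0p$$
has probability at least $c_0$. Let $\Pi$ be the law of $\sqrt{\lambda/D}\,G$ conditioned on this event. We will always have $C_0\lambda/q\le1/2$, so $\Pi$ is supported on $\Theta(\lambda)$. Put $\zeta=2C_0\lambda^2/q\le\lambda$.

For $R,R'$ in the support, $\|M\|_{op}\le1/2$ and $\|M\|_F^2\le\zeta$. Thus $|\operatorname{tr}M^j|\le2^{2-j}\zeta$ for $j\ge2$. Expanding the logarithm of (2) gives
$$a_1\le e^{\operatorname{tr}M+\zeta},\qquad a_j\le b_j:=\exp(2^{3-j}\zeta)\quad(j\ge2).\tag{3}$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the correctly paired sample when $R=0$ and when $R\sim\Pi$. For $F\subseteq[n]$ let
$$L_F=\int\prod_{i\in F}\ell_R(X_i,Y_i)\,\Pi(dR),\qquad L_m=L_{[m]}.$$
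Take $R,R'$ independent from $\Pi$. By symmetry, $\mathbb E_1L_m=\mathbb E a_1^m\le e^{m\zeta}\,\mathbb E\cosh(m\operatorname{tr}M)$. Removing the conditioning on $R$ gives
$$\mathbb E\cosh(m\operatorname{tr}M)\le1+c_0^{-1}\big(e^{m^2\lambda^2/D}-1\big)\le e^{m^2\lambda^2/(c_0D)} .$$
Since also $|\operatorname{tr}M|\le2\lambda$,
$$0\le\log\mathbb E_1L_m\le m\zeta+\min\Big\{\frac{m^2\lambda^2}{c_0D},\,2m\lambda\Big\}.\tag{4}$$

Let $\mathbb Q$ be the law of a sample from $\mathbb P_1$ after the rows of $\mathbf Y$ are shuffled uniformly. Choose an integer $m_0$, a number $t\in[0,1]$, and for each $F$ an event $\mathcal G_F$ determined by the pairs in $F$. Unless specified, $\mathcal G_F$ is the sure event. Define
$$\Delta=\zeta+\mathbb P_1\Big(\bigcup_F\mathcal G_F^c\Big)+\sum_{m\le m_0}\frac{\mathbb E_1L_m-1}{m!}+\sum_{m>m_0}\frac{n^{(1-t)m}}{m!}\max_{|F|=m}\mathbb E_1\big[L_F^t\mathbf 1_{\mathcal G_F}\big],\tag{5}$$
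where both sums are restricted to $1\le m\le n$. Proposition 1 below shows that $\mathrm{TV}(\mathbb P_0,\mathbb Q)\le C\sqrt\Delta$.

**Lower bound in Theorem 1.** Take $\lambda=(1-\epsilon)\lambda^*$. Since $\lambda^*\asymp\sqrt{D\log n/n}+\log D$, the assumptions give $\zeta\to0$ and $\lambda/q\to0$. By Remark 2,
$$\alpha\le\beta_k(\lambda)\le\alpha+\mathrm{TV}(\mathbb P_0,\mathbb Q),$$
so it suffices to make $\Delta\to0$. Passing to subsequences, we may assume that $\log n/\log D\to\gamma\in[0,\infty]$, and that $n\log n/D$ either diverges or is bounded.

When $n>D$, put $K=\min(n,D^{3/2})$ and $t^*=\sqrt{2\log(K/D)/\lambda^*}$. Completing the square gives
$$(1-t)\log K+\frac{t(1+t)}2\lambda^*=\log D+\frac{\lambda^*}2(t-t^*)^2 .\tag{6}$$
Here $0<t^*\le1$, and $t^*=1$ if $K<n$. If $\gamma>1$, then $t^*$ is bounded away from zero.

*Case 1: $n\log n/D\to\infty$.* Then $\gamma\ge1$ and $\lambda=O(\log D)$. Jensen's inequality and (1) give
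$$\mathbb E_1L_m^t=\mathbb E_0L_m^{1+t}\le\int e^{m\psi_R(t)}\,\Pi(dR)\le\exp\Big\{(1+o(1))\,m\,\frac{t(1+t)}2\lambda\Big\}.$$
If $\gamma>1$, take $t=t^*$ and use (6). If $\gamma=1$, then $\lambda^*\sim2\log D$, and we take $t=\epsilon/2$. Either way, the $m$th term of the last sum in (5) is at most $\nu^m/m!$, where $\nu=D^{1-c}$ for some fixed $c\in(0,1)$.

With $m_0=\lceil e^2\nu\rceil$, that sum is at most $\sum_{m>m_0}e^{-m}\to0$. For $m\le m_0$, (4) gives $\mathbb E_1L_m\le e^{m\omega}$, where $\omega=\zeta+m_0\lambda^2/(c_0D)\to0$. So the first sum in (5) is at most $\exp(e^\omega)-e\to0$.

*Case 2: $n\log n/D$ is bounded.* Now $n\le D$ eventually and $x^*$ is bounded. Hence $x^2\le Ch(x)$ on $[0,x^*]$, which implies $\lambda^2/D\le C\log n/n$.

Take $m_0=\lfloor\tau n\rfloor$ for a small fixed $\tau>0$. Since $m/\log m$ increases for $m\ge3$, (4) gives $\mathbb E_1L_m\le e^mm^{m/2}$ for $3\le m\le m_0$ and large $n$. It also gives $\mathbb E_1L_m\to1$ for each fixed $m$. The first sum in (5) tends to zero by dominated convergence.

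For $|F|=m$, let $\xi_1,\dots,\xi_q$ be the eigenvalues of $(\lambda/D)\mathbf Y_F^T\mathbf Y_F$, where $\mathbf Y_F$ consists of the rows in $F$. Set
$$\mathcal G_F=\Big\{\max_l\xi_l\le x^*,\ \ \sum_l\xi_l\le(1-\epsilon/2)\,x^*qm/n\Big\}.$$
We have $\lambda/D=(1-\epsilon)x^*/n$. Also $\|\mathbf Y\|_{op}^2/n\to1$ and $\max_i\|Y_i\|^2/q\to1$ in probability, because $q=o(n)$ and $\log n=o(q)$. So all the $\mathcal G_F$ hold together with probability tending to one.

To bound the fractional moment, we compare $\mathbb P_1$ with a regression model for the pairs in $F$. Under $P_R$ we have $X=RY+\mathcal N(0,I-RR^T)$. Define $\mathbb P_2$ by replacing this noise with $\mathcal N(0,I)$ and drawing $R=\sqrt{\lambda/D}\,G$ without conditioning. Let $N=d\mathbb P_2/d\mathbb P_0$. For $t\le1/2$, Cauchy–Schwarz and $\mathbb E_2(L_F/N)=1$ give
$$\mathbb E_1[L_F^t\mathbf 1_{\mathcal G_F}]=\mathbb E_2\big[(L_F/N)^{1+t}N^t\mathbf 1_{\mathcal G_F}\big]\le\big(\mathbb E_2(L_F/N)^3\big)^{1/2}\big(\mathbb E_2N^{2t}\mathbf 1_{\mathcal G_F}\big)^{1/2}.$$
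The unconditioned prior dominates $c_0\Pi$, and $(u,v)\mapsto u^3/v^2$ is convex. Therefore
$$\mathbb E_2(L_F/N)^3\le c_0^{-2}\int\prod_l(1-3s_l^4+2s_l^6)^{-m/2}\,\Pi(dR)\le c_0^{-2}e^{Cm\zeta}.$$
Under $\mathbb P_2$ and given $\mathbf Y_F$, the $p$ columns of $\mathbf X_F$ are i.i.d. $\mathcal N(0,I+(\lambda/D)\mathbf Y_F\mathbf Y_F^T)$. So on $\mathcal G_F$, if $4tx^*\le1$,
$$\log\mathbb E_2[N^{2t}\mid\mathbf Y_F]=p\sum_l\Big[-t\log(1+\xi_l)-\tfrac12\log(1-2t\xi_l)\Big]\le t(1+Ct)\,p\sum_lh(\xi_l).$$
Convexity gives $h(\xi_l)\le\xi_lh(x^*)/x^*$, and hence $p\sum_lh(\xi_l)\le(2-\epsilon)m\log n$. For a small fixed $t>0$, we conclude that
$$\mathbb E_1[L_F^t\mathbf 1_{\mathcal G_F}]\le c_0^{-1}e^{Cm\zeta}\,n^{(1-\epsilon/4)tm}.$$
The last sum in (5) is thus at most $c_0^{-1}\sum_{m>m_0}(C\tau^{-1}n^{-\epsilon t/4})^m\to0$.

**Lower bound in Theorem 2.** Take $\lambda=c\Lambda(\eta)$ with $c$ small. Then $\lambda/q\le c(2\sqrt\kappa+1)$, so $C_0\lambda/q\le1/2$. Using $1/q\le\kappa n/D$ in (4), we obtain $\zeta\le\omega$ and $\log\mathbb E_1L_m\le m\omega$ for all $m\le n$, where
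$$\omega=C\min(n\lambda^2/D,\lambda)\le C'c\max(1/n,\eta^2).$$
In particular, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\log\mathbb E_1L_n\le n\omega$. If $k\le\sqrt n$, this is at most $C'c$, and Pinsker's inequality finishes the proof.

Suppose that $k>\sqrt n$. We use a transportation inequality of Marton's type [17] for permutations. If $\mu$ is any law on the permutations of $[n]$ and $\mu_0$ is uniform, there is a coupling with
$$\mathbb E\,\#\{i:\sigma(i)\ne\sigma'(i)\}\le\sqrt{2n\,\mathrm{KL}(\mu\|\mu_0)}.\tag{7}$$
This follows from Maurey's martingale argument [18]. Reveal a uniform permutation one value at a time. For a function $f$ that is $1$-Lipschitz in Hamming distance, each martingale increment lies in an interval of length $2$. So $\log\mathbb E_{\mu_0}e^{t(f-\mathbb E_{\mu_0}f)}\le nt^2/2$, and the variational formula for KL bounds $\mathbb E_\mu f-\mathbb E_{\mu_0}f$ by the right side of (7). Kantorovich duality gives the coupling.

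Write the sample as $(B,\sigma)$, where $B$ consists of $\mathbf X$ and the unordered rows of $\mathbf Y$, and $\sigma$ is their order. Under $\mathbb P_0$, the order is uniform given $B$. Under $\mathbb P_1$, apply (7) given $B$ to couple $\sigma$ with a uniform $\sigma'$, so that $(B,\sigma')\sim\mathbb Q$.

By the chain rule and Jensen's inequality, the two orders differ in at most $n\sqrt{2\omega}\le k\sqrt{2C'c}$ places on average. Whenever they differ in at most $k$ places, $\underline\varphi(B,\sigma)\le\varphi(B,\sigma')$. Hence every test of level $\alpha$ satisfies
$$\mathbb E_1\underline\varphi\le\alpha+\mathrm{TV}(\mathbb P_0,\mathbb Q)+\sqrt{2C'c}.$$
Taking $m_0=n$ in (5) gives $\Delta\le\omega+\exp(e^\omega)-e$. So the right side is below $\beta$ for small $c$. This proves both lower bounds, subject to the following proposition. ∎

**Proposition 1.** *If $C_0\lambda/q\le1/2$, then $\mathrm{TV}(\mathbb P_0,\mathbb Q)\le C\sqrt\Delta$ for an absolute constant $C$.*

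*Proof.* We may assume $\Delta\le1$. For $|F|=m>m_0$, let $\mathcal E_F=\mathcal G_F\cap\{L_F\le n^m\}$. For smaller $F$, let $\mathcal E_F$ be the sure event. Put $\mathcal E=\bigcap_F\mathcal E_F$ and $u_F=\mathbb E_1[L_F\mathbf 1_{\mathcal E_F}]$.

Markov's inequality for $L_F^t\mathbf 1_{\mathcal G_F}$ and $\binom nm\le n^m/m!$ give $\mathbb P_1(\mathcal E^c)\le\Delta$. For $m>m_0$ we have $L_F\le n^{(1-t)m}L_F^t$ on $\mathcal E_F$. Therefore
$$\sum_m\frac1{m!}\max_{|F|=m}(u_F-1)_+\le\Delta .$$

With $\sigma$ uniform, the likelihood ratio of the shuffled sample is
$$\mathcal L=\frac{d\mathbb Q}{d\mathbb P_0}=\mathbb E_\sigma\int\prod_i\ell_{R'}(X_i,Y_{\sigma(i)})\,\Pi(dR').$$
For each $\sigma$, bound $\mathbf 1_{\mathcal E}$ by $\mathbf 1_{\mathcal E_F}$, where $F=F(\sigma)$ is its set of fixed points. Given $R$ and $R'$, different cycles involve independent pairs. By (2) and (3),
$$\mathbb E_1[\mathcal L\mathbf 1_{\mathcal E}]\le\mathbb E_\sigma\big[b(\sigma)\,u_{F(\sigma)}\big],$$
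where $b(\sigma)$ is the product of $b_j$ over the cycles of $\sigma$ with length $j\ge2$.

By the cycle index formula, the mean of $b$ over permutations of $r$ points is the coefficient of $z^r$ in
$$\frac1{1-z}\exp\Big\{\sum_{j\ge2}(b_j-1)\frac{z^j}j\Big\}.$$
For every $r$, this is at most $\exp\{\sum_{j\ge2}(b_j-1)/j\}\le e^{C\zeta}$. A given set of size $m$ is fixed pointwise with probability $(n-m)!/n!$. Using $u_F\le1+(u_F-1)_+$ and summing over $F$, we get
$$\mathbb E_1[\mathcal L\mathbf 1_{\mathcal E}]\le e^{C\zeta}(1+\Delta)\le1+C\Delta .$$

Let $\tilde{\mathcal L}\le\mathcal L$ be the density of the part of $\mathbb Q$ that comes from $\mathcal E$. Since $\mathcal L$ is invariant under shuffling, $\mathbb E_0\tilde{\mathcal L}^2\le\mathbb E_0\tilde{\mathcal L}\mathcal L=\mathbb E_1[\mathcal L\mathbf 1_{\mathcal E}]$. Also $\mathbb E_0\tilde{\mathcal L}\ge1-\Delta$. Hence
$$\mathbb E_0|\mathcal L-1|\le\Delta+\big(\mathbb E_0(\tilde{\mathcal L}-1)^2\big)^{1/2}\le C\sqrt\Delta .\qquad∎$$

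## 4 Tightness of the lower bounds

We give three tests, and write $\rho=\|R\|_F$ throughout. The first two ignore the pairing and together complete Theorem 1. As before, we assume that $\log n/\log D\to\gamma$. The third completes Theorem 2.

### 4.1 Searching over Pairings

Suppose that $\gamma\le1$, so that $Dx^*/n\sim\lambda^*$. Let $H_\pi$ be the projection onto the column space of $\pi\mathbf Y$. Reject when
$$\max_\pi\|H_\pi\mathbf X\|_F^2\ge D(1+x^*),$$
where the maximum is over all $n!$ permutations.

Under $H_0$, each of these statistics is $\chi^2_D$. By the Chernoff bound, the level is at most $n!\,e^{-Dh(x^*)/2}=n!/n^n\to0$.

Under $P_R$, consider the statistic at the true pairing. Given $\mathbf Y$, it has mean $\|\mathbf YR^T\|_F^2+q(p-\rho^2)$ and variance at most $2D+4\|\mathbf YR^T\|_F^2$. So its unconditional mean is $D+(n-q)\rho^2$, and its variance is at most $2D+6n\rho^2$.

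If $\rho^2\ge(1+\epsilon)\lambda^*$, the mean eventually exceeds the cutoff by $cn\rho^2$. Moreover $(n\rho^2)^2\ge(Dx^*)^2\ge4Dn\log n$, because $h(x)\le x^2/2$. Chebyshev's inequality shows that the power tends to one, uniformly in $R$.

### 4.2 Searching over Cross-Covariances

Suppose that $\gamma>1$. First replace each $Y_j$ by $\theta Y_j$ plus independent $\mathcal N(0,(1-\theta^2)I)$ noise, where $\theta^2=(1+\epsilon/2)/(1+\epsilon)$. This preserves $H_0$. Under $H_1$ we may now assume that $\|R\|_{op}\le\theta$ and $\rho^2\ge(1+\epsilon/2)\lambda^*$.

Let $\mathcal A$ be a $D^{-3}$-net, in operator norm, of $\{A:\|A\|_{op}\le\theta\}$, with $\log|\mathcal A|\le CD\log D$. Recall that $K=\min(n,D^{3/2})$. For $A\in\mathcal A$, put $g=\min(\ell_A,K)$ and center it in both arguments:
$$\bar g(x,y)=g(x,y)-\mathbb E_0g(x,Y)-\mathbb E_0g(X,y)+\mathbb E_0g(X,Y).$$
Each of the three expectations lies in $[0,1]$, so $-2\le\bar g\le g+1$. With $\delta=1/\log D$, define
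$$v_j=\frac1n\sum_{i=1}^n\bar g(X_i,Y_j),\qquad T_A=\prod_{j=1}^n(1+\delta v_j).$$
This is a damped version of the likelihood ratio for a model in which each $Y_j$ picks its partner with replacement. Reject when $\max_AT_A\ge|\mathcal A|/\alpha$.

Under $H_0$ and given $\mathbf X$, the factors of $T_A$ are independent with mean one, and they are positive for large $D$. By Markov's inequality, the level is at most $\alpha$.

Under $P_R$, let $A$ be the net point nearest to $R$, and put $z=\mathbb E_Ag$. For large $n$ we have $\|A\|_F^2\ge(1+\epsilon/3)\lambda^*$, so Proposition 2 below gives $z\ge D^{1+c}$. Pinsker's inequality gives $\mathrm{TV}(P_R,P_A)\le C\|R-A\|_F\le1/K$, and thus $|\mathbb E_Rg-z|\le1$. Consequently,
$$\mathbb E_R\bar g\ge z-2,\qquad\mathbb E_R\bar g^2\le2K(z+1)+8\le Cnz,\qquad\mathbb E_0\bar g^2\le\mathbb E_0g^2\le z.$$

Since $T_A$ ignores the pairing, we may index the data by the true pairs. Split $\sum_jv_j$ into the terms with $i=j$ and those with $i\ne j$. The first part has mean at least $z-2$ and variance at most $Cz$. By the centering, two terms of the second part are orthogonal unless they involve the same two indices, so its second moment is at most $2z$. The centering also gives
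$$\mathbb E\sum_jv_j^2=\frac1n\big(\mathbb E_R\bar g^2+(n-1)\mathbb E_0\bar g^2\big)\le Cz.$$
Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, we obtain, uniformly in $R$,
$$\log T_A\ge\delta\sum_jv_j-\delta^2\sum_jv_j^2\ge(1-o_P(1))\,\delta z .$$
As $\delta z/(D\log D)\to\infty$, the power tends to one.

It remains to bound $z$. The minimization in the next proof also appears in the soft-covering exponent of information theory [19].

**Proposition 2.** *Let $\gamma>1$. There is $c>0$ such that, for large $n$, every $A$ with $\|A\|_{op}\le\theta$ and $\|A\|_F^2\ge(1+\epsilon/3)\lambda^*$ satisfies $z=\mathbb E_A\min(\ell_A,K)\ge D^{1+c}$.*

*Proof.* Under $P_A$, the variable $\log\ell_A$ has mean at least $\|A\|_F^2/2$ and variance $\|A\|_F^2$. If $\|A\|_F^2\ge8\log D$, Chebyshev's inequality gives $z\ge K/2$, which suffices since $\gamma>1$.

Otherwise, (1) gives $\psi_A''\le C\log D$ on $[0,1]$. Let $t$ minimize $(1-t)\log K+\psi_A(t)$ over $[0,1]$. Put $W=\log(\ell_A/K)$ and $f(w)=\min\{(1-t)w,-tw\}$. Then
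$$z=K^{1-t}e^{\psi_A(t)}\,\tilde{\mathbb E}e^{f(W)},$$
where $\tilde{\mathbb E}$ refers to $P_A$ tilted by $\ell_A^t$. Under this law, $W$ has mean $\psi_A'(t)-\log K$ and variance $\psi_A''(t)$.

The first-order condition for $t$ gives $f(\tilde{\mathbb E}W)=0$, including when $t$ is an endpoint. Since $f$ is $1$-Lipschitz, Jensen's inequality yields $\tilde{\mathbb E}e^{f(W)}\ge e^{-C\sqrt{\log D}}$. Finally, $\psi_A(t)\ge t(1+t)\|A\|_F^2/2$ by (1), so (6) gives
$$\log z\ge\log D+\frac{\lambda^*}2\Big[(t-t^*)^2+\frac{\epsilon t}3\Big]-C\sqrt{\log D}.$$
The bracket is bounded away from zero because $t^*$ is, and $\lambda^*\ge\log D$. ∎

This completes the proof of Theorem 1.

### 4.3 Searching for Clean Pairs

Let $s=n-2k\ge(1-2\eta_0)n$ and $w=k\log(en/k)$, with $w=0$ if $k=0$. Write $\Lambda=\Lambda(w/n)$ and take $\lambda=C_1\Lambda$ for a large constant $C_1$. We may assume $s\ge2$, since otherwise $n$ is bounded and $\Theta(\lambda)$ is empty. For a set $S$ of $s$ pairs, define
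$$T_S=\frac1{s(s-1)}\sum_{i\ne j\in S}(X_i^TX_j)(Y_i^TY_j).$$
Accept $H_0$ if some set of $n-k$ observed pairs has $T_S<\lambda/2$ for all its subsets $S$ of size $s$. Checking that a statistic is stable under deletions is the approach used for means in [13, 14].

At least $n-k$ pairs are untouched, and any $n-k$ observed pairs include $s$ untouched ones. So it suffices to prove that, with probability at least $\max(\beta,1-\alpha)$, the true pairs satisfy
$$|T_S-\rho^2|\le C(\rho\sqrt\Lambda+\Lambda)\quad\text{for all }|S|=s.\tag{8}$$

Put $Z_i=X_iY_i^T-R$, $Z_I=\sum_{i\in I}Z_i$ and $U_I=\sum_{i\ne j\in I}\langle Z_i,Z_j\rangle$. Then
$$T_S-\rho^2=\frac2s\langle Z_S,R\rangle+\frac{U_S}{s(s-1)}.$$
We have $\mathbb E\|Z_i\|_F^2\le3D$. For fixed $V$, the variable $\langle Z_i,V\rangle$ is a centered Gaussian quadratic form with variance at most $2\|V\|_F^2$. It is therefore subexponential with scale $C\|V\|_F$.

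For large $C$, the following two statements hold together with the required probability. First, by Markov's inequality,
$$\sum_i\|Z_i\|_F^2+\|Z_{[n]}\|_F^2\le CnD,\qquad|U_{[n]}|\le Cn\sqrt D,\qquad|\langle Z_{[n]},R\rangle|\le C\rho\sqrt n .$$
Second,
$$|\langle Z_I,V\rangle|\le Cw\|V\|_F\tag{9}$$
whenever $|I|\le2k$ and $V$ is $R$, or $Z_{I^c}$, or $Z_J$ for a set $J$ disjoint from $I$ with $|J|\le2k$. This is trivial for $k=0$. Otherwise there are at most $3e^{4w}$ such choices, and $V$ is independent of $Z_I$ in each. Bernstein's inequality and a union bound then give (9).

We finish with a decoupling step, as in [20]. Let $N=\max_{|I|\le2k}\|Z_I\|_F$. The sum $U_I$ is four times the average of $\langle Z_J,Z_{I\setminus J}\rangle$ over all $J\subseteq I$. By (9), $|U_I|\le CwN$ for $|I|\le2k$. Hence $N^2\le CnD+CwN$, which gives $N\le C(\sqrt{nD}+w)$.

For $I=S^c$, we have $U_S=U_{[n]}-2\langle Z_I,Z_S\rangle-U_I$ and $\|Z_S\|_F\le\|Z_{[n]}\|_F+N$. Therefore
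$$|U_S|\le C\big(n\sqrt D+w\sqrt{nD}+w^2\big)=Cn^2\Lambda,\qquad|\langle Z_S,R\rangle|\le C\rho(\sqrt n+w)\le Cn\rho\sqrt\Lambda .$$
This proves (8) and completes the proof of Theorem 2. The argument never uses the values of the $k$ altered pairs, so it also applies when they are fabricated.

## 5 Conclusion

We found the sharp threshold for linear independence testing when more than half of the pairs may be mismatched. When the mismatched fraction stays bounded below one half, we found the minimax rate up to logarithms of $n/k$. Questions that remain open include (a) removing those logarithms, (b) finding the threshold of Theorem 1 for small $q$, for $p$ comparable to $n$, or with unknown marginals, and (c) deciding what is achievable in polynomial time, since all three of our tests use exhaustive search.

## References

[1] A. Ramdas, D. Isenberg, A. Singh, L. Wasserman. Minimax lower bounds for linear independence testing. arXiv:1601.06259, 2016.

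[2] M. DeGroot, P. Goel. Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.*, 1980.

[3] Z. Bai, T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 2005.

[4] Z. K, B. Nazer. Detecting correlated Gaussian databases. *ISIT*, 2022.

[5] D. Elimelech, W. Huleihel. Phase transitions in the detection of correlated databases. *ICML*, 2023.

[6] S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. Preprint, 2025.

[7] H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. *COLT*, 2022.

[8] M. Even, L. Ganassali, J. Maier, L. Massoulié. Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes–Wasserstein problem. *NeurIPS*, 2024.

[9] X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. Preprint, 2026.

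[10] Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. Preprint, 2025.

[11] O. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

[12] Y. Wu, J. Xu, S. Yu. Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.*, 2023.

[13] S. Narayanan. Private high-dimensional hypothesis testing. *COLT*, 2022.

[14] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273, 2023.

[15] I. Diakonikolas, D. Kane. The sample complexity of robust covariance testing. *COLT*, 2021.

[16] A. George, C. Canonne. Robust testing in high-dimensional sparse models. arXiv:2205.07488, 2022.

[17] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

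[18] B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 1979.

[19] M. Bastani Parizi, E. Telatar, N. Merhav. Exact random coding secrecy exponents for the wiretap channel. *IEEE Trans. Inform. Theory*, 2017.

[20] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.
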